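\documentclass[11pt]{article}
\usepackage{latexsym,times,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pend}{\hspace*{\fill}$\Box$}
\newenvironment{proof}{\noindent(Proof)\ }{\pend\medskip}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Mn}{M${}^\natural$}

\begin{document}

\title{Completions of Ordinally Concave Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordinally concave and ordinally weak-concave functions can be defined on a family of feasible sets, with the value $-\infty$ elsewhere. We ask whether $-\infty$ can be replaced by finite penalties without losing the concavity property, and we call the resulting function a completion.

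On an \Mn-convex domain we construct an ordinally concave completion of every ordinally concave function, provided that every ceiling of the domain meets every floor in the same connected part. This covers the independent sets of any matroid. The condition is also necessary if completions are required on all minors of the domain with each element doubled. One ceiling and one floor on six elements already give a counterexample.

For ordinal weak-concavity the existence of a completion depends only on the domain. We prove existence whenever the domain carries a function that is both ordinally concave and size-restricted concave, in particular on every \Mn-convex domain and every hereditary domain. For general domains we give a counterexample on seven elements and show that deciding existence is NP-complete, even when the full table of the function is given.
\end{abstract}

\section{Introduction}\label{sec:intro}

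Hafalir, Kojima, Yenmez, and Yokote~\cite{HKYY} brought {\it ordinal concavity} into market design, and Yokote et al.~\cite{YHKY} showed that ordinally concave utility functions rationalize exactly the path-independent choice rules. In discrete optimization the property is known as semi-strict quasi \Mn-concavity \cite{FS,MS2003,MS2024}. Fujishige, Kojima, and Yokote~\cite{FKY} introduced {\it ordinal weak-concavity} and studied both classes for functions on all subsets of a finite set. In \cite[Section~4.2]{FKY} they also allow a family of feasible sets as the domain. We examine when the second setting can be reduced to the first.

We use the notation of \cite{FKY}. Let $E$ be a finite set. We write $X+x$ and $X-x$ for adding and removing an element, and $\emptyset$ also serves as a dummy element with $X\pm\emptyset=X$. Let $\Q\subseteq 2^E$ be nonempty, let $u:\Q\to\mathbb{R}$, and put $u=-\infty$ outside $\Q$. For $X,X'\in\Q$, call a pair $(x,x')$ with $x\in(X\setminus X')\cup\{\emptyset\}$ and $x'\in(X'\setminus X)\cup\{\emptyset\}$ {\it good} if
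\begin{itemize}
\item[(i)] $u(X)<u(X-x+x')$, or
\item[(ii)] $u(X')<u(X'+x-x')$, or
\item[(iii)] $u(X)=u(X-x+x')$ and $u(X')=u(X'+x-x')$.
\end{itemize}
Note that the pair is good whenever $X-x+x'=X'$.

\begin{definition}[Ordinal Concavity and Weak-Concavity]
The function $u$ is {\rm ordinally concave} if for all $X,X'\in\Q$ and $x\in X\setminus X'$ some pair $(x,x')$ is good. It is {\rm ordinally weak-concave} ({\rm w-concave}) if any two distinct $X,X'\in\Q$ have a good pair $(x,x')$ with $x\ne x'$.
\end{definition}

\begin{definition}[Completion]
A {\rm completion} of $u$ is a function $v:2^E\to\mathbb{R}$ that agrees with $u$ on $\Q$ and is smaller than $\min_{X\in\Q}u(X)$ outside $\Q$.
\end{definition}

A completion turns a hard constraint into a soft one. It makes the same choices as $u$ whenever a feasible set is available, and it ranks the violations when none is. Our question is the following.
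\begin{quote}
Does an ordinally (w-)concave function have an ordinally (w-)concave completion?
\end{quote}
An \Mn-concave function always has an \Mn-concave completion. For a large constant $M$ one can take
\begin{equation}\label{eq:cardinal}
v(X)=\max\{u(A)-M|X\Delta A|\mid A\in\Q\},
\end{equation}
by the convolution theorem \cite{Murota}. In the ordinal setting the answer depends on the domain, and it differs between the two classes.

For ordinal concavity we consider \Mn-convex domains. A {\it ceiling} is a minimal set contained in no feasible set, and a {\it floor} is a minimal set meeting all feasible sets. Completions always exist if every ceiling meets every floor in the same connected part of the domain (Theorem~\ref{th:suff}). If this condition fails, then a six-element minor of the doubled domain carries a function with no ordinally concave completion (Theorem~\ref{th:char}). Thus the independent sets of a matroid cause no difficulty, and neither do lower and upper bounds on the total size. On the other hand, the constraint ``at most one from this group and at least one from that group'' cannot always be softened.

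For ordinal w-concavity, completions exist on a much larger class of domains, which includes all \Mn-convex sets (Theorem~\ref{th:weak}). They can fail to exist on seven elements (Theorem~\ref{th:seven}), and the general existence problem is NP-complete (Theorem~\ref{th:np}).

\begin{remark}{\rm
Hard and soft bounds in school choice are compared in \cite{EHYY}, and constraints that preserve gross substitutability are determined in \cite{KSY}. We know of no earlier work on completions of ordinally (w-)concave functions. The closest results concern shellings. Hall~\cite{Hall} found a partial shelling of the $12$-dimensional cross-polytope that cannot be extended, and Chalopin et al.~\cite{CCMW} identified such partial shellings with isometric orderings of families of sets. For skeleta of simplices, Coleman et al.~\cite{CDGO} proved that shellings of vertex decomposable complexes can be completed, while Bolognini and Sentinelli~\cite{BS} showed that not all partial shellings can. The fillings of Section~\ref{sec:fill} are analogous to isometric orderings. Since they allow exchanges as well as additions and removals, the negative results just cited do not apply to them directly.
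\pend}
\end{remark}

Section~\ref{sec:oc} treats ordinally concave completions and Section~\ref{sec:wc} treats ordinally w-concave ones. Section~\ref{sec:disc} discusses two variants of the question, and Section~\ref{sec:concl} lists what remains open. One technical construction is given in the appendix.

\section{Ordinally Concave Completions}\label{sec:oc}

For $X\subseteq Y$ let $[X,Y]=\{Z\mid X\subseteq Z\subseteq Y\}$, and let $\C_u(X,Y)$ be the set of maximizers of $u$ on this interval. For arbitrary $X,Y$ put $\langle X,Y\rangle=[X\cap Y,X\cup Y]$. Since only comparisons of values matter, we freely use functions with values in a lexicographically ordered $\mathbb{R}^k$.

\subsection{Ceilings and floors of \Mn-convex sets}

A nonempty family $\Q\subseteq2^E$ is {\it \Mn-convex} if the constant function on $\Q$ is ordinally concave. That is, for $X,X'\in\Q$ and $x\in X\setminus X'$ there is $x'\in(X'\setminus X)\cup\{\emptyset\}$ with $X-x+x',\,X'+x-x'\in\Q$.

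If $[R,S]$ meets $\Q$, the family $\Q_R^S=\{Z\subseteq S\setminus R\mid R\cup Z\in\Q\}$ is a {\it minor} of $\Q$. Here $R$ and $S$ need not be feasible. The {\it double} of $\Q$ is the family on $E\times\{1,2\}$ of those sets whose vector of multiplicities equals $\chi_Y+\chi_{Y'}$ for some $Y,Y'\in\Q$. It describes the same constraint with two copies of each element and all quotas doubled.

We use two standard facts (see \cite{Murota,MS1999}). First, minors and doubles of \Mn-convex sets are \Mn-convex. Second, if $\Q$ is \Mn-convex and $E_0$ is a set of $|E|+2$ new elements, then the sets
\begin{equation}\label{eq:lift}
X\cup X_0\qquad(X\in\Q,\ X_0\subseteq E_0,\ |X|+|X_0|=|E|+1)
\end{equation}
are the bases of a matroid $N$. The ceilings and floors of $\Q$ are the circuits and cocircuits of $N$, respectively, that lie in $E$.

Call $S\subseteq E$ {\it rigid} if $|X\cap S|$ is the same for all $X\in\Q$. Two elements belong to the same {\it part} of $\Q$ if no rigid set contains exactly one of them. Any two elements of $E_0$ can be exchanged in some basis of $N$, so $E_0$ lies in one connected component of $N$. Hence the parts $E_1,\dots,E_m$ are the nonempty traces on $E$ of the components of $N$. It follows that
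\begin{itemize}
\item $\Q$ is the direct sum of the \Mn-convex sets $\Q_j=\{X\cap E_j\mid X\in\Q\}$,
\item all parts but at most one are rigid, and
\item each ceiling and each floor lies in a single part.
\end{itemize}
We consider the following condition.
\begin{itemize}
\item[{\bf (CF)}] Every ceiling of $\Q$ meets every floor of $\Q$ that lies in the same part.
\end{itemize}

A member of $\Q$ is {\it nearest} to a set $T$ if it minimizes the size of the symmetric difference with $T$.

\begin{lemma}\label{lem:near}
Let $\Q$ be \Mn-convex, $T\subseteq E$, and $B\in\Q$.
\begin{itemize}
\item[{\rm (a)}] Some member nearest to $T$ lies in $\langle T,B\rangle$.
\item[{\rm (b)}] If $T\subseteq B$, then every member nearest to $T$ contains $T$. If $T\supseteq B$, then every such member is contained in $T$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Among the members nearest to $T$ choose $A$ with $|A\Delta B|$ minimum. If $z\in A\setminus(T\cup B)$, an exchange gives a member $A-z+z'$ that is nearer to $B$ and not farther from $T$, a contradiction. If $z\in(T\cap B)\setminus A$, a member $A+z-z'$ gives the same contradiction.

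(b) Let $T\subseteq B$, $A\in\Q$, and $z\in T\setminus A$. An exchange gives a member $A+z-z'$ with $z'\in(A\setminus B)\cup\{\emptyset\}$, and it is nearer to $T$ than $A$ is. The second statement follows by taking complements.
\end{proof}

\begin{lemma}\label{lem:closed}
If an \Mn-convex set $\Q$ satisfies {\bf (CF)}, then so do its minors and its double.
\end{lemma}
\begin{proof}
Let $C'$ and $D'$ be a disjoint ceiling and floor in one part of $\Q_R^S$. If $R\cup C'$ were contained in a member of $\Q$, then by Lemma~\ref{lem:near} it would be contained in a member lying in $[R,S]$. Hence $R\cup C'$ contains a ceiling $C$ of $\Q$, and $C$ meets $C'$ because $R$ is contained in a member. Dually, $(E\setminus S)\cup D'$ contains a floor $D$ that meets $D'$. Rigid sets of $\Q$ restrict to rigid sets of the minor. So the disjoint sets $C$ and $D$ lie in one part of $\Q$, contrary to {\bf (CF)}.

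Now let $C'$ and $D'$ be a disjoint ceiling and floor in one part of the double, with projections $C^*,D^*\subseteq E$. If $e\in C^*\cap D^*$, interchanging the two copies of $e$ turns $D'$ into a floor that meets $C'$ in exactly one element. This is impossible for a circuit and a cocircuit, so $C^*\cap D^*=\emptyset$. For every $Y\in\Q$ the set $Y\times\{1,2\}$ belongs to the double. Hence $C^*$ contains a ceiling of $\Q$ and $D^*$ contains a floor. They lie in one part, since $S\times\{1,2\}$ is rigid whenever $S$ is. This again contradicts {\bf (CF)}.
\end{proof}

\subsection{A construction of completions}

Suppose that $\Q$ satisfies {\bf (CF)}, and write $X_j=X\cap E_j$. Call a set $T\subseteq E_j$ with $T\notin\Q_j$ {\it short} if it is contained in a member of $\Q_j$, and {\it long} if it contains one. By Lemma~\ref{lem:near}(b) it cannot be both. If it were neither, then $T$ would contain a ceiling and $E_j\setminus T$ would contain a floor. So it is exactly one of the two. Put
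\[
s_j(T)=\begin{cases}0&\text{if }T\in\Q_j,\\ |T|&\text{if $T$ is long},\\ |E_j\setminus T|&\text{if $T$ is short},\end{cases}
\qquad s(X)=\sum_{j=1}^m s_j(X_j).
\]
Let $d(X)=\min_{A\in\Q}|X\Delta A|$. It is the sum of the corresponding distances $d_j(X_j)$ to $\Q_j$. Let $g(X)$ be the largest value of $u$ on the members nearest to $X$, and define
\begin{equation}\label{eq:v}
v(X)=\bigl(-s(X),\,-d(X),\,g(X)\bigr).
\end{equation}
This equals $(0,0,u(X))$ on $\Q$ and has a negative first entry elsewhere. Thus it represents a completion of $u$.

\begin{theorem}\label{th:suff}
Let $\Q$ be an \Mn-convex set satisfying {\bf (CF)}. For every ordinally concave $u:\Q\to\mathbb{R}$ the completion {\rm (\ref{eq:v})} is ordinally concave.
\end{theorem}
\begin{proof}
Let $X,X'\subseteq E$ and $x\in X\setminus X'$, with $x\in E_j$. Taking complements interchanges short and long sets, preserves $s$, $d$, and $g$, and interchanges the roles of $X$ and $X'$. We refer to this as duality.

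{\bf Case 1}: $X_j$ is long or $X'_j$ is short. By duality assume that $X_j$ is long. If $X_j-x$ were short, Lemma~\ref{lem:near} would give a member $A$ of $\Q_j$ with $X_j-x\subsetneq A\subseteq X_j$, so that $X_j\in\Q_j$. Hence $X_j-x$ is long or is a member. Then $s(X-x)<s(X)$, and (i) holds with $x'=\emptyset$.

{\bf Case 2}: $X_j$ is not long and $X'_j$ is not short. Choose members $A$ and $B$ nearest to $X$ and $X'$, respectively, with $u(A)=g(X)$ and $u(B)=g(X')$. By Lemma~\ref{lem:near}(b) we have $X_j\subseteq A_j$ and $B_j\subseteq X'_j$. Hence $x\in A\setminus B$, and there is a pair $(x,x')$ that is good for $u$ at $A,B$.

If $x'$ were in another part, one of the two parts would be rigid, and both $A-x+x'$ and $B+x-x'$ would be infeasible. Therefore
\[
x'\in(B_j\setminus A_j)\cup\{\emptyset\}\subseteq(X'\setminus X)\cup\{\emptyset\}.
\]
Put $\tilde A=A-x+x'$ and $\tilde X=X-x+x'$. We claim that if $u(\tilde A)\ge u(A)$, then one of the following holds:
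\begin{itemize}
\item[(1)] $v(\tilde X)\ge v(X)$, with strict inequality if $u(\tilde A)>u(A)$;
\item[(2)] $v(X-x+y)>v(X)$ for some $y\in X'\setminus X$.
\end{itemize}

Suppose first that $X_j\in\Q_j$ or $x'\ne\emptyset$. If $X_j\in\Q_j$, then $\tilde X_j=\tilde A_j\in\Q_j$. If $X_j$ is short and $x'\neq\emptyset$, then $\tilde X_j\subseteq\tilde A_j$ and $|\tilde X_j|=|X_j|$. Either way $s(\tilde X)\le s(X)$. Moreover $|\tilde X\Delta\tilde A|=|X\Delta A|$. So $d(\tilde X)\le d(X)$, and in case of equality $g(\tilde X)\ge u(\tilde A)$. This gives (1).

Suppose next that $X_j$ is short and $x'=\emptyset$, and put $T=X_j-x$. The set $T$ is not a member, since $X_j$ is not long. Hence $T$ is short, and $d_j(T)\le d_j(X_j)$ because $A_j-x\in\Q_j$. By Lemma~\ref{lem:near} there is a member $A'$ of $\Q_j$ nearest to $T$ with $T\subsetneq A'\subseteq T\cup B_j$. Take $y\in A'\setminus T$. As $x\notin B$, we have $y\in X'\setminus X$. Now $s_j(T+y)\le s_j(X_j)$ and $d_j(T+y)<d_j(X_j)$, which gives (2).

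By duality the analogous claim holds for $B$ and $X'$. If alternative (2) occurs on either side, then $(x,y)$ is good for $v$. Otherwise (i) and (ii) for $u$ imply (i) and (ii) for $v$, respectively. Condition (iii) for $u$ implies $v(X-x+x')\ge v(X)$ and $v(X'+x-x')\ge v(X')$. In all cases $(x,x')$ is good for $v$.
\end{proof}

\begin{corollary}\label{cor:matroid}
Every ordinally concave function on $\Q$ has an ordinally concave completion if $\Q$ is the family of independent sets of a matroid, the family of spanning sets of a matroid, or a nonempty family $\{X\mid \ell\le|X|\le k\}$.
\end{corollary}
\begin{proof}
The first family has no floor and the second has no ceiling. In the third, ceilings have $k+1$ elements and floors have $|E|-\ell+1$ elements, so they meet.
\end{proof}

\subsection{One ceiling and one floor}

Let $G=\{a_1,a_2,a_3\}$, $H=\{b_1,b_2,b_3\}$, and $E=G\cup H$. For $\ell\le2\le k$ let
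\[
\mathbf{P}_{\ell,k}=\{X\subseteq E\mid |X\cap G|\le1,\ |X\cap H|\ge1,\ \ell\le|X|\le k\}.
\]
The bounds on $|X|$ are vacuous for $\mathbf{P}_{0,4}$. Define
\begin{equation}\label{eq:six}
u(X)=\bigl(-\bigl||X|-2\bigr|,\ \ 2|X\cap\{b_1,b_2\}|+|X\cap\{b_3\}|,\ \ |\{i\mid a_i,b_i\in X\}|\bigr).
\end{equation}

\begin{proposition}\label{prop:six}
The function {\rm (\ref{eq:six})} is ordinally concave on $\mathbf{P}_{\ell,k}$ and has no ordinally concave completion.
\end{proposition}
\begin{proof}
Let $X,X'\in\mathbf{P}_{\ell,k}$ and $x\in X\setminus X'$. If $|X|\ge3$, then (i) holds with $x'=\emptyset$. If $|X'|=1$, then (ii) holds with $x'=\emptyset$. So assume $|X|\le2\le|X'|$. Then $X'\setminus X\ne\emptyset$.

Let $x\in G$, so that $X=\{x,b\}$ with $b\in H$. If $X'\setminus X$ contains some $x'\in H$, then (i) holds. Otherwise $X'=\{x',b\}=X-x+x'$ for some $x'\in G$.

Let $x\in H$. If $X'\setminus X$ contains some $x'\in G$, then (ii) holds. Suppose it does not. If $X\cap G=X'\cap G$, then any $x'\in X'\setminus X$ changes the two vectors (\ref{eq:six}) by opposite amounts, so $(x,x')$ is good. Otherwise $X=\{a,x\}$ with $a\in G$, and $X'=H-x$. Then (i) holds if $x=b_3$, and (ii) holds with $x'=b_3$ if $x\ne b_3$. Thus $u$ is ordinally concave.

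Suppose that $v$ is an ordinally concave completion. Then the set $\{a_i,b_i\}$ is the unique maximizer of $v$ on each of the intervals
\begin{equation}\label{eq:five}
[\{b_i\},G+b_i]\quad(i=1,2,3),\qquad [\{a_i\},E]\quad(i=1,2).
\end{equation}

Let $W$ maximize $v$ on $[\emptyset,G]$, and suppose $a_i\notin W$. Take $X=\{a_i,b_i\}$, $X'=W$, and $x=a_i$. For every $x'$, conditions (i) and (iii) fail by (\ref{eq:five}), and (ii) fails by the choice of $W$. Hence $G$ is the unique maximizer, and $v(G)>v(\{a_1,a_2\})$.

Now let $W$ maximize $v$ on $[\{a_1,a_2\},E]$, and suppose $x\in W\setminus\{a_1,a_2\}$. Choose $i\in\{1,2\}$ with $x\ne b_i$, and take $X=W$ and $X'=\{a_i,b_i\}$. For every $x'$, conditions (ii) and (iii) fail by (\ref{eq:five}), and (i) fails by the choice of $W$. Hence $\{a_1,a_2\}$ is the unique maximizer, and $v(\{a_1,a_2\})>v(G)$. This is a contradiction.
\end{proof}

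\subsection{A characterization}

We show that the example above accounts for every failure of {\bf (CF)}. We use Tutte's theorem that for a connected matroid $N'$ and any element $e$, at least one of $N'\backslash e$ and $N'/e$ is connected \cite[Theorem~4.3.1]{Oxley}.

\begin{lemma}\label{lem:minor}
If an \Mn-convex set $\Q$ violates {\bf (CF)}, then its double has a minor isomorphic to $\mathbf{P}_{\ell,k}$ for some $\ell\le2\le k$.
\end{lemma}
\begin{proof}
Let $C$ and $D$ be a disjoint ceiling and floor in one part. They are a circuit and a cocircuit in one component of the matroid $N$ of (\ref{eq:lift}). Let $N'$ be a smallest connected minor of $N$ in which $C$ is a circuit and $D$ is a cocircuit.

Suppose that $N'$ has an element $e\notin C\cup D$. If $C$ spans $e$, then $N'\backslash e$ is connected, because adding $e$ to a separator containing $C$ gives a separator of $N'$. In $N'\backslash e$ the set $C$ is still a circuit, and the complement of $D$ is still a hyperplane. This contradicts minimality. Dually, $D$ does not span $e$ in the dual matroid. But then $C$ is a circuit and $D$ is a cocircuit in both $N'\backslash e$ and $N'/e$, and Tutte's theorem contradicts minimality.

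So $N'$ has ground set $C\cup D$, and $C$ is both a circuit and a hyperplane. Hence $C-c+e$ is a basis for all $c\in C$ and $e\in D$. By connectivity some basis contains more than one element of $D$. By basis exchange some basis contains exactly two, say $C-a-b+p+q$ with $a,b\in C$ and $p,q\in D$.

Choose a set $I$, disjoint from $C\cup D$, that extends every basis of $N'$ to a basis of $N$. Put $R=(I\cap E)\cup(C-a-b)$, and let $\Q'$ be the minor of $\Q$ given by the interval $[R,R\cup\{a,b,p,q\}]$. Omitting braces, we have $ap,aq,bp,bq,pq\in\Q'$. Since $C$ is a ceiling and $D$ is a floor, no member of $\Q'$ contains $ab$, and every member meets $pq$.

The only other possible members are $p$, $q$, $apq$, and $bpq$. If $p\in\Q'$, the exchange for $X=aq$, $X'=p$, and $x=q$ shows that $q\in\Q'$. If $apq\in\Q'$, the exchange for $X=bq$, $X'=apq$, and $x=b$ shows that $bpq\in\Q'$. By symmetry,
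\[
\Q'=\{X\mid |X\cap ab|\le1,\ |X\cap pq|\ge1,\ \alpha\le|X|\le\beta\}
\]
for some $\alpha\in\{1,2\}$ and $\beta\in\{2,3\}$.

The double of $\Q'$ is a minor of the double of $\Q$. It is described by the same inequalities with all bounds doubled. Indeed, given a set satisfying the doubled inequalities, list its elements in the order $a,b,p,q$ and deal them alternately to two sets; both belong to $\Q'$. Requiring one copy of $a$ and one copy of $p$ to be present now gives the minor $\mathbf{P}_{2\alpha-2,\,2\beta-2}$.
\end{proof}

\begin{theorem}\label{th:char}
For an \Mn-convex set $\Q$ the following are equivalent.
\begin{itemize}
\item[{\rm (a)}] $\Q$ satisfies {\bf (CF)}.
\item[{\rm (b)}] On every family obtained from $\Q$ by repeatedly taking minors and doubles, every ordinally concave function has an ordinally concave completion.
\item[{\rm (c)}] On every six-element minor of the double of $\Q$, every ordinally concave function has an ordinally concave completion.
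\end{itemize}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:closed} and Theorem~\ref{th:suff} show that (a) implies (b), and (b) contains (c). Lemma~\ref{lem:minor} and Proposition~\ref{prop:six} show that (c) implies (a).
\end{proof}

\begin{remark}{\rm
The independent sets of a matroid always satisfy {\bf (CF)}, but its bases seldom do. A matroid has no circuit inside a hyperplane exactly when it is uniform. So the family of bases satisfies {\bf (CF)} if and only if the matroid is a direct sum of uniform matroids.
\pend}
\end{remark}

\section{Ordinally Weak-Concave Completions}\label{sec:wc}

As in \cite{FKY}, let $\N(X)$ consist of the sets obtained from $X$ by removing at most one element and adding at most one. We call these sets the {\it neighbors} of $X$.

Write $E=\{e_1,\dots,e_n\}$ and $w(X)=\sum_{e_i\in X}2^i$. By {\it breaking ties} in $u$ we mean passing to the injective function $(u,w)$. Every good pair with $x\ne x'$ remains good, because the exchange changes $w(X)$ and $w(X')$ by opposite nonzero amounts.

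\subsection{Fillings}\label{sec:fill}

A set $W\notin\mathbf{R}$ is {\it attachable} to a family $\mathbf{R}$ if for every $Y\in\mathbf{R}$ some neighbor of $W$ lies in $\mathbf{R}\cap\langle W,Y\rangle$. A {\it filling} of $\Q$ is an ordering $W_1,W_2,\dots$ of $2^E\setminus\Q$ in which each $W_t$ is attachable to $\Q\cup\{W_1,\dots,W_{t-1}\}$.

\begin{lemma}\label{lem:fill}
For an ordinally w-concave function $u:\Q\to\mathbb{R}$ the following are equivalent.
\begin{itemize}
\item[{\rm (a)}] $u$ has an ordinally w-concave completion.
\item[{\rm (b)}] There is an ordinally w-concave $v:2^E\to\mathbb{R}$ such that $\C_v(X,Y)\subseteq\Q$ whenever $[X,Y]$ meets $\Q$.
\item[{\rm (c)}] $\Q$ has a filling.
\end{itemize}
In particular, the existence of an ordinally w-concave completion depends only on $\Q$.
\end{lemma}
\begin{proof}
Clearly (a) implies (b). Given (b), break ties in $v$ and list the infeasible sets in decreasing order of value. Let $W$ be one of them, and let $Y$ be feasible or earlier in the list. Then $W$ is not the maximizer $Z$ of $v$ on $\langle W,Y\rangle$. A good pair for $W$ and $Z$ can only improve $W$. It gives a better neighbor of $W$ in $\langle W,Y\rangle$, which is feasible or earlier. So the list is a filling.

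Given (c), assign to $W_1,W_2,\dots$ strictly decreasing values below $\min u$. Two feasible sets keep their good pair. Of any other two sets, the worse one has a better neighbor in the interval between them, which gives a good pair.
\end{proof}

\subsection{Domains that have a filling}

Following \cite{YHKY}, call $h:\Q\to\mathbb{R}$ {\it size-restricted concave} if for all $X,X'\in\Q$ with $|X|>|X'|$ there is $x\in X\setminus X'$ such that $(x,\emptyset)$ is good. This is the property associated in \cite{YHKY} with the law of aggregate demand.

\begin{lemma}\label{lem:lip}
Let $h:\Q\to\mathbb{R}$ be injective, ordinally concave, and size-restricted concave. Let $I$ be an interval and $e\in E$. If $A$ is the best member of $\Q\cap I$ containing $e$, and $B$ is the best one avoiding $e$, then $A$ and $B$ are neighbors.
\end{lemma}
\begin{proof}
An exchange between $A$ and $B$ that moves some element, but not $e$, makes both sets worse and is not good. Ordinal concavity therefore gives $A\setminus B=\{e\}$. If $|B\setminus A|\ge2$, then $|B|>|A|$, and size-restricted concavity gives a good exchange of that kind. Hence $|B\setminus A|\le1$.
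\end{proof}

\begin{theorem}\label{th:weak}
Suppose that some function $h:\Q\to\mathbb{R}$ is ordinally concave and size-restricted concave. Then every ordinally w-concave function on $\Q$ has an ordinally w-concave completion.
\end{theorem}
\begin{proof}
We construct a filling by releasing the elements one at a time. Break ties in $h$. For $0\le j\le n$ put $F_j=\{e_1,\dots,e_j\}$ and
\[
\mathbf{R}_j=\{X\subseteq E\mid X\setminus F_j=A\setminus F_j\text{ for some }A\in\Q\}.
\]
Then $\Q=\mathbf{R}_0\subseteq\mathbf{R}_1\subseteq\dots\subseteq\mathbf{R}_n=2^E$. For $W\in\mathbf{R}_j\setminus\mathbf{R}_{j-1}$ let $\pi(W)$ be the best member of $\Q$ that agrees with $W$ outside $F_j$. Note that $\pi(W)$ differs from $W$ at $e_j$. Order the infeasible sets by increasing $j$, then by decreasing $h(\pi(W))$, then by increasing $|W|$, and otherwise arbitrarily. Regard the feasible sets as earlier than all of these.

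Let $W\in\mathbf{R}_j\setminus\mathbf{R}_{j-1}$, and let $Y$ be earlier than $W$. We need an earlier neighbor of $W$ in $\langle W,Y\rangle$. Put $A=\pi(W)$ and
\[
I=[(W\cap Y)\setminus F_j,\ W\cup Y\cup F_j].
\]
For $A'\in I$ let $W(A')=(W\cap F_j)\cup(A'\setminus F_j)$. This set lies in $\langle W,Y\rangle$, and it is a neighbor of $W$ whenever $A'$ is a neighbor of $A$.

{\bf Case 1}: $A$ is not the best member of $\Q\cap I$. Ordinal concavity, applied to $A$ and the best member, gives a neighbor $A'\in I$ of $A$ with $h(A')>h(A)$. Then $W(A')\in\mathbf{R}_j$. Either $W(A')\in\mathbf{R}_{j-1}$ or $h(\pi(W(A')))\ge h(A')>h(A)$. So $W(A')$ is earlier than $W$.

{\bf Case 2}: $A$ is the best member and $Y\notin\mathbf{R}_{j-1}$. Then $\pi(Y)\in I$ and $h(\pi(Y))\ge h(A)$, so $\pi(Y)=A$. It follows that $W\Delta Y\subseteq F_{j-1}$ and $|Y|\le|W|$. Take $x\in W\setminus Y$. The set $W-x$ has the same $j$ and the same $\pi$ as $W$, and so is earlier.

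{\bf Case 3}: $A$ is the best member and $Y\in\mathbf{R}_{j-1}$. If $e_j\in W\Delta Y$, the neighbor $W\Delta\{e_j\}\in\mathbf{R}_{j-1}$ will do. Otherwise some member of $\Q\cap I$ agrees with $Y$, and hence with $W$, at $e_j$. Let $B$ be the best such member. By Lemma~\ref{lem:lip} it is a neighbor of $A$. The set $W(B)$ agrees with $B$ outside $F_{j-1}$, so it belongs to $\mathbf{R}_{j-1}$.

Thus the ordering is a filling, and Lemma~\ref{lem:fill} applies.
\end{proof}

\begin{corollary}\label{cor:weak}
Every ordinally w-concave function on $\Q$ has an ordinally w-concave completion in each of the following cases.
\begin{enumerate}
\item $\Q$ is \Mn-convex, or more generally is a nonempty upper level set of an \Mn-concave function.
\item $\Q$ is hereditary (closed under taking subsets), or is closed under taking supersets.
\item All members of $\Q$ have the same size, and $\Q$ carries an ordinally concave function.
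\end{enumerate}
\end{corollary}
\begin{proof}
\Mn-concave functions, including constant functions on \Mn-convex sets, are ordinally concave and size-restricted concave \cite{YHKY}. Restriction to an upper level set keeps every good pair. This proves the first case. In the second take $h(X)=-|X|$ or $h(X)=|X|$. In the third, size-restricted concavity is vacuous.
\end{proof}

In particular, the function of Proposition~\ref{prop:six} has an ordinally w-concave completion, although it has no ordinally concave one.

\subsection{Domains that have no filling}

We now describe a domain by its family $\HH$ of infeasible sets. Regard $\HH$ as a graph in which two sets are adjacent when they differ in one element. We say that $W+a\in\HH$ lies {\it above} $W$ and that $W-a\in\HH$ lies {\it below} $W$. A {\it square} is a cycle of length four. Call $\HH\ne2^E$ {\it sparse} if it satisfies the following.
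\begin{itemize}
\item[{\bf (S1)}] Any $X,Y\in\HH$ with $|X\Delta Y|\le4$ are joined in $\HH$ by a path of length $|X\Delta Y|$.
\item[{\bf (S2)}] Every cycle in $\HH$ of length at most ten is a square, and the squares are pairwise disjoint.
\end{itemize}
A path as in {\bf (S1)} stays in $\langle X,Y\rangle$.

\begin{lemma}\label{lem:sparse}
Let $\HH$ be sparse and $\Q=2^E\setminus\HH$. For $X\in\Q$ let $\beta(X)$ be the number of $y\notin X$ with $X+y\in\HH$. Then $\beta\le2$, and $u(X)=3|X|-\beta(X)$ is ordinally w-concave on $\Q$.
\end{lemma}
\begin{proof}
If $X\in\Q$ and $X+c,X+d\in\HH$, then $X+c+d\in\HH$ by {\bf (S1)}. Three such elements would give a cycle of length six. Hence $\beta\le2$.

Let $X,Y\in\Q$ be distinct. Every feasible addition increases $u$. So we may assume that $X+y\in\HH$ for all $y\in Y\setminus X$ and $Y+x\in\HH$ for all $x\in X\setminus Y$. Then both differences have at most two elements. If $X$ and $Y$ are neighbors we are done, so by symmetry let $Y\setminus X=\{c,d\}$. Then $\beta(X)=2$, and $V=X+c+d$ belongs to $\HH$. In particular $V\ne Y$, so $X\setminus Y\ne\emptyset$.

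Suppose $X\setminus Y=\{x\}$. We show that (i) holds for $(x,c)$ or for $(x,d)$. If it fails for $(x,c)$, then $X-x+c\in\HH$ or $\beta(X-x+c)=2$. So $\HH$ contains a set $W_c$ equal to $X-x+c$, or to $X-x+c+y$ with $y\ne x$. Here $y\ne d$, since $Y\notin\HH$. If (i) also fails for $(x,d)$, define $W_d$ in the same way.

By {\bf (S1)} there are shortest paths in $\HH$ from $X+c$ to $W_c$, from $W_c$ to $W_d$, and from $W_d$ to $X+d$, of total length at most eight. Their sets avoid the elements $d$, $x$, and $c$, respectively, so none of them is $V$. Hence $X+c$, $V$, $X+d$ are consecutive on a cycle of length at most ten. By {\bf (S2)} this cycle is a square, and its fourth vertex must be $X$. This contradicts $X\in\Q$.

Suppose $X\setminus Y=\{x,z\}$. Then $\beta(Y)=2$, and $V-c$, $V-d$, $V-x$, $V-z$ all belong to $\HH$. Consider the four sets $V-s-t$ with $s\in\{c,d\}$ and $t\in\{x,z\}$. Each of them either lies on a square with $V$ or is feasible with $\beta=2$. By {\bf (S2)} at most one is of the first kind. Hence (iii) holds for $(x,c)$ or for $(x,d)$.
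\end{proof}

\begin{lemma}\label{lem:rule}
Let $\HH$ be sparse and $W\in\HH'\subseteq\HH$. Then $W$ is attachable to $2^E\setminus\HH'$ if and only if the following holds.
\begin{itemize}
\item[$(*)$] Any two sets of $\HH'$ adjacent to $W$ and both above it, or both below it, lie with $W$ on a square of $\HH'$.
\end{itemize}
\end{lemma}
\begin{proof}
If $W+a,W+b\in\HH'$ and $Y=W+a+b\notin\HH'$, then $Y$ shows that $W$ is not attachable. The same argument works below $W$.

Conversely, assume $(*)$, and suppose that $Y\notin\HH'$ and $\N(W)\cap\langle W,Y\rangle\subseteq\HH'$. Then $|W\Delta Y|\ge2$. Any two elements of $W\Delta Y$ span a square of $\HH'$ at $W$. This follows from $(*)$ if both or neither belong to $W$, and from the definition of $\N(W)$ otherwise. Since $W$ lies on at most one square, $|W\Delta Y|=2$. Hence $Y\in\HH'$, a contradiction.
\end{proof}

\begin{theorem}\label{th:seven}
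Let $E=\mathbb{Z}/7\mathbb{Z}$, and let $\Q$ consist of all subsets other than the fourteen cyclic intervals of three or four elements. Then $\Q$ carries an ordinally w-concave function, and no ordinally w-concave function on $\Q$ has an ordinally w-concave completion.
\end{theorem}
\begin{proof}
The intervals form the cycle
\[
\{1,2,3\},\ \{1,2,3,4\},\ \{2,3,4\},\ \{2,3,4,5\},\ \dots
\]
of length fourteen. Any seven consecutive steps change seven different elements, so distances along the cycle equal the sizes of symmetric differences. Hence this family is sparse and has no square, and Lemma~\ref{lem:sparse} gives the function. Each interval has its two adjacent sets on the same side. By Lemma~\ref{lem:rule} no set is attachable to $\Q$, and Lemma~\ref{lem:fill} applies.
\end{proof}

\subsection{The complexity of the general problem}

By Lemma~\ref{lem:rule}, a filling of $2^E\setminus\HH$ for a sparse $\HH$ is an order of deleting all vertices of $\HH$ in which each vertex satisfies $(*)$ when it is deleted. A square offers a choice in this process. While both of its middle vertices remain, its top and its bottom cannot both be deleted. We combine such choices with a circuit that unlocks the middle vertices, a scheme familiar from the hardness proofs for collapsibility and shellability \cite{Tancer,GPPTW}.

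A {\it layout} consists of {\it nodes} and {\it wires}. A node is either a single vertex of level $1$ or $-1$, or a square with a top of level $1$, two middles of level $0$, and a bottom of level $-1$. A wire joins two vertices in different nodes. It is assigned two consecutive levels, which include the levels of both its ends. At most ten wires meet any node. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:embed}
From a layout with $\nu\ge2$ nodes one can construct, in polynomial time, a set $E$ with $|E|={\rm O}(\log\nu)$ and a sparse family $\HH\subseteq2^E$ with $\emptyset\notin\HH$ whose graph is the layout with each wire replaced by a path of length more than ten. Each such path alternates between the two levels of its wire, where the level of a set $X$ is $|X|-|E|/2$.
\end{lemma}

An interior vertex of a wire can be deleted exactly when one of its two adjacent vertices is gone. So a wire stays intact until one of its ends is deleted, and afterwards its whole interior can be deleted. Call a wire {\it live} while both ends remain. A vertex cannot be deleted while two live wires leave it upward, or two leave it downward.

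\begin{theorem}\label{th:np}
It is NP-complete to decide whether an ordinally w-concave function, given by the table of its $2^{|E|}$ values in $\mathbb{Z}\cup\{-\infty\}$, has an ordinally w-concave completion. This holds even when $\emptyset$ is feasible.
\end{theorem}
\begin{proof}
A filling can be verified in time polynomial in the size of the table, so the problem is in NP.

We reduce from {\sc Set Splitting} \cite[Problem SP4]{GJ}. Given a family $\mathcal{S}$ of subsets of a set $U$, it asks for a partition $U=T^-\cup T^+$ such that both classes meet every member of $\mathcal{S}$. Take a circuit of binary AND and OR gates, with an input gate for each $s\in U$, that accepts $T\subseteq U$ if and only if $T$ meets every member of $\mathcal{S}$. Let $\omega$ be its last gate. We may assume that $\omega$ is not an input gate.

{\sl Construction.} The layout has a square for each $s\in U$ and two copies of the circuit, a lower and an upper one. In the lower copy each gate is a chain $i,o_1,\dots,o_k,i'$ of vertices of level $-1$. Consecutive vertices are joined by {\it links}, which are wires on the levels $-2$ and $-1$. We call $i$ and $i'$ the {\it ends} of the gate and the other vertices its {\it outputs}. Each output has exactly one further wire, on the levels $-1$ and $0$. A gate {\it feeds} a vertex $z$ if two of its outputs are wired to $z$ in this way. Each gate has as many outputs as the following rules require.
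\begin{itemize}
\item For an OR gate, one argument feeds $i$ and the other feeds $i'$.
\item For an AND gate, both arguments feed $i$ and both feed $i'$.
\item For the input gate of $s$, the end $i$ is the bottom of the square of $s$, and $\omega$ feeds $i'$.
\item The gate $\omega$ also feeds both middles of every square.
\end{itemize}
The upper copy is the mirror image, with all levels negated and tops in place of bottoms. Denote the two last gates by $\omega^-$ and $\omega^+$. At most ten wires meet any node. Lemmas~\ref{lem:embed} and~\ref{lem:sparse} give a sparse family $\HH$ and an ordinally w-concave function on its complement, with a table of polynomial size. It remains to show that $\HH$ can be deleted entirely if and only if a splitting exists.

{\sl The only-if part.} Consider a complete deletion order. Say that a gate {\it fires} when the first of its vertices is deleted. That vertex is an end, since each output has two live links until then. A vertex fed by a gate cannot be deleted before that gate fires.

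Let $T^-$ be the set of $s$ whose bottom is deleted before $\omega^-$ fires. A lower input gate that fires before $\omega^-$ must belong to an element of $T^-$. An OR gate fires only after one of its arguments, and an AND gate only after both. By induction along the circuit, $T^-$ is accepted. The set $T^+$ defined from the tops and $\omega^+$ is accepted for the same reason.

No middle is deleted before both $\omega^-$ and $\omega^+$ have fired. If $s\in T^-\cap T^+$, both the top and the bottom of its square are deleted while the middles remain, and the later deletion violates $(*)$. So $T^-$ and $T^+$ are disjoint, and they extend to a splitting.

{\sl The if part.} Let $U=T^-\cup T^+$ be a splitting. Throughout, delete the interior of each wire as soon as the wire ceases to be live. First delete the bottoms for $s\in T^-$ and the tops for $s\in T^+$. Each of them satisfies $(*)$.

Once an end of a gate is gone, its outputs can be deleted one after another. An end that is not on a square can be deleted once all gates feeding it have lost their outputs. So every gate that evaluates to true loses its outputs, and this includes $\omega^-$ and $\omega^+$.

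Now each middle has at most one adjacent vertex above it and at most one below it, and we delete the middles. The remaining tops and bottoms can then be deleted. Every input gate has now lost an end, so all gates lose their outputs in turn. The remaining ends are isolated and can be deleted.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Functions that only preserve choices}

One may ask for less than a completion, namely for a function $v:2^E\to\mathbb{R}$ with $\C_v(X,Y)=\C_u(X,Y)$ on every interval that meets $\Q$. Every completion has this property, and our negative results remain valid under this weaker requirement. The proof of Proposition~\ref{prop:six} uses only the maximizers on the five intervals (\ref{eq:five}). For ordinal w-concavity the two requirements can be met on the same domains, by Lemma~\ref{lem:fill}. Thus the obstructions lie in the choices themselves and do not come from the utility values that represent them.

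\subsection{Domains containing the empty set}

The assumption $\emptyset\in\Q$ is made for several statements in \cite[Section~4.2]{FKY}. For an \Mn-convex set it means that there are no floors, so Theorem~\ref{th:suff} applies. Without \Mn-convexity it does not guarantee a completion. For ordinal w-concavity this is shown by Theorem~\ref{th:seven}.

For ordinal concavity, let $u$ be a real-valued form of the function in Proposition~\ref{prop:six}. Add a seventh element $e$, choose $M>\max u$, and put
\[
u'(X)=M+|X|\quad(X\subseteq E),\qquad u'(X+e)=u(X)\quad(X\in\mathbf{P}_{\ell,k}).
\]
Then $\emptyset$ is feasible, and $u'$ is ordinally concave. Indeed, the pair $(x,\emptyset)$ is good if $x=e$ or $e\notin X'$, the pair $(x,e)$ is good if $e\in X'\setminus X$, and $u$ supplies a good pair if $e\in X\cap X'$. An ordinally concave completion of $u'$, restricted to the sets containing $e$, would be one of $u$.

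\section{Concluding Remarks}\label{sec:concl}

Our answers to the completion question are as follows.
\begin{enumerate}
\item Within the \Mn-convex sets, {\bf (CF)} defines the largest class that is closed under minors and doubles and on which every ordinally concave function has an ordinally concave completion.
\item Ordinally w-concave completions exist on every domain that carries an ordinally concave and size-restricted concave function.
\item On general domains they may fail to exist, and deciding their existence is NP-complete.
\end{enumerate}
We leave two questions open. We do not know whether size-restricted concavity can be dropped from Theorem~\ref{th:weak}. It is used only through Lemma~\ref{lem:lip}. We also do not know whether every ordinally concave function on a hereditary family has an ordinally concave completion. Corollary~\ref{cor:matroid} settles this for matroids, and Corollary~\ref{cor:weak} gives an ordinally w-concave completion for all hereditary families.

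\appendix
\section{Appendix: Proof of Lemma~\ref{lem:embed}}\label{app}

Each wire shares a node with at most eighteen others. So we can color the wires with nineteen colors such that wires with a common node have different colors. There are at most $5\nu$ wires.

{\sl The ground set.} A {\it packet} is a set of six elements. Let $E$ consist of two elements $\alpha$ and $\gamma$ and of the following disjoint packets: one for each color, one {\it flag} packet, ${\rm O}(\log\nu)$ node packets, and ${\rm O}(\log\nu)$ wire packets. Give the nodes distinct {\it names}, each a union of node packets. Give the wires distinct names, each a union of wire packets. Two names of the same kind differ in at least six elements.

Let $X_0$ consist of $\gamma$ and three elements of each packet, so that $|X_0|=|E|/2$. To {\it switch} an element is to change its membership. We say that an element is switched in $X$ if it belongs to $X\Delta X_0$.

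{\sl Nodes.} The vertices of the node with name $K$ are sets $X_0\Delta K\Delta J$. We take $J=\{\alpha\}$ for level $1$, $J=\{\gamma\}$ for level $-1$, and $J=\emptyset$ and $J=\{\alpha,\gamma\}$ for the two middles.

{\sl Wires.} A wire from $P$ to $P'$ becomes a path that switches, one element at a time, the following seven sets in turn:
\begin{center}
its color packet, its name, the flag, $P\Delta P'$, the flag, its name, its color packet.
\end{center}
Each stage other than the fourth adds as many elements as it removes. The fourth changes the level from that of $P$ to that of $P'$. Hence each stage can be ordered so that the path alternates between the two prescribed levels. The path has length at least thirty.

Let $\Gamma$ be the abstract graph formed by the nodes and these paths, and let $\HH$ be the family of sets assigned to its vertices. We claim that if the sets $X$ and $Y$ of two vertices satisfy $|X\Delta Y|\le4$, then $\Gamma$ joins these vertices by a path of length $|X\Delta Y|$.

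Suppose first that both vertices lie on one wire. They are not separated by the whole fourth stage, since $|P\Delta P'|\ge6$. So the subpath between them lies within the first four stages or within the last four, and it switches no element twice.

Suppose next that they lie on no common wire and that one of them, say $X$, has a whole color packet switched. Then $Y$ has part of that packet switched. So $X$ and $Y$ lie on two different wires of the same color, and these wires have no common node. If one of the two sets has the whole flag switched, then the other has part of it switched. Both then carry the complete names of their wires. If neither has the whole flag switched, then neither is in the fourth stage, and they carry the names of different nodes. In both cases $|X\Delta Y|\ge6$, so this situation does not occur.

In the remaining case each of $X$ and $Y$ arises from a vertex of a node by switching a proper, possibly empty, subset of a color packet. The node is the same for both, since different names are too far apart. The wires involved have different colors. Hence the path through that node has length $|X\Delta Y|$. This proves the claim.

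The claim shows that distinct vertices receive distinct sets, that the graph of $\HH$ is $\Gamma$, and that {\bf (S1)} holds. Every cycle of $\Gamma$ other than a square node contains a whole wire, so {\bf (S2)} holds. Finally, all levels lie between $-2$ and $2$, so $\emptyset\notin\HH$. \pend

\begin{thebibliography}{99}

\bibitem{BS} D. Bolognini and P. Sentinelli: Non-extendably shellable skeleta of simplices. arXiv:2605.24732 (2026).

\bibitem{CCMW} J. Chalopin, V. Chepoi, S. Moran, and M. K. Warmuth: Unlabeled sample compression schemes and corner peelings for ample and maximum classes. arXiv:1812.02099.

\bibitem{CDGO} M. Coleman, A. Dochtermann, N. Geist, and S. Oh: Completing and extending shellings of vertex decomposable complexes. arXiv:2011.12225.

\bibitem{EHYY} L. Ehlers, I. E. Hafalir, M. B. Yenmez, and M. A. Yildirim: School choice with controlled choice constraints: Hard bounds versus soft bounds. {\it Journal of Economic Theory} {\bf 153} (2014) 648--683.

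\bibitem{FS} R. Farooq and A. Shioura: A note on the equivalence between substitutability and \Mn-convexity. {\it Pacific Journal of Optimization} {\bf 1} (2005) 243--252.

\bibitem{FKY} S. Fujishige, F. Kojima, and K. Yokote: A note on ordinally concave functions. arXiv preprint, June 2024 (version of November 11, 2024).

\bibitem{GJ} M. R. Garey and D. S. Johnson: {\it Computers and Intractability} (W. H. Freeman, 1979).

\bibitem{GPPTW} X. Goaoc, P. Pat\'ak, Z. Pat\'akov\'a, M. Tancer, and U. Wagner: Shellability is NP-complete. {\it Journal of the ACM} {\bf 66} (2019).

\bibitem{HKYY} I. E. Hafalir, F. Kojima, M. B. Yenmez, and K. Yokote: Design on matroids: Diversity vs.~meritocracy. arXiv:2301.00237.

\bibitem{Hall} H. T. Hall: {\it Counterexamples in Discrete Geometry} (Ph.D. thesis, University of California, Berkeley, 2004).

\bibitem{KSY} F. Kojima, N. Sun, and N. N. Yu: Job matching under constraints. {\it American Economic Review} {\bf 110} (2020) 2935--2947.

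\bibitem{Murota} K. Murota: {\it Discrete Convex Analysis} (SIAM, 2003).

\bibitem{MS1999} K. Murota and A. Shioura: M-convex function on generalized polymatroid. {\it Mathematics of Operations Research} {\bf 24} (1999) 95--105.

\bibitem{MS2003} K. Murota and A. Shioura: Quasi M-convex and L-convex functions: quasi-convexity in discrete optimization. {\it Discrete Applied Mathematics} {\bf 131} (2003) 467--494.

\bibitem{MS2024} K. Murota and A. Shioura: Note on minimization of quasi \Mn-convex functions. {\it Japan Journal of Industrial and Applied Mathematics} {\bf 41} (2024) 857--880.

\bibitem{Oxley} J. Oxley: {\it Matroid Theory} (Second Edition) (Oxford University Press, 2011).

\bibitem{Tancer} M. Tancer: Recognition of collapsible complexes is NP-complete. {\it Discrete \& Computational Geometry} {\bf 55} (2016) 21--38.

\bibitem{YHKY} K. Yokote, I. E. Hafalir, F. Kojima, and M. B. Yenmez: Rationalizing path-independent choice rules. arXiv:2303.00892v2 (2024).

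\end{thebibliography}
\end{document}
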